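# What a Short Window of an SIS Epidemic Reveals: Degrees, Spectrum and Local Structure, but Not Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning an intervention requires information about the contact network, and there is usually little time to collect it. Sridhar and Ghosh showed that a Susceptible-Infected-Susceptible (SIS) epidemic exposes vertices of polynomially large degree within a window of constant length. They left open whether degree distributions and community structure can also be learned.

We answer both questions. A window of any fixed length $T>0$ determines the degree distribution of the infected population, even with heavy-tailed degrees and unknown rates. On graphs of bounded degree, once the epidemic is widespread, it also determines the clustering coefficient, every moment of the spectrum and the frequency of every tree neighborhood, with error $n^{-1/2}$ up to logarithms. For a locally tree-like network, this is its entire local limit. In contrast, until time $c\log n$ no estimator can name a neighbor for a positive fraction of the vertices, and the population's data classify individuals no better than their own histories do. In particular, two communities that look alike locally cannot be recovered, even if no edge joins them.

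## I. Introduction

Many decisions in epidemic control rest on summaries of the contact network. The degree distribution governs the benefit of targeted vaccination [2], the spectrum gives conditions for rapid extinction [3], and communities suggest where to restrict contact. These summaries could be computed after reconstructing the network from infection data, but the guarantee of [4] for doing so needs a window that grows linearly with the population size $n$.

Sridhar and Ghosh [1] proposed learning such features directly. They found vertices of degree at least $n^\alpha$ in constant time, using the speed at which these vertices are re-infected, and named degree distributions and communities as the next targets. An ordinary vertex poses a different problem. It changes state only a few times in a constant window, so its degree cannot be estimated. Its re-infection times also depend on how often its neighbors are infected, and hence on the rest of the unknown graph.

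We show that this dependence can be cancelled exactly. Suitable signed combinations of the time correlations of a single vertex equal its degree, its number of triangles, or the indicator that its neighborhood is a given tree. The combinations do not depend on the graph. They are too noisy to be useful for one individual, but their population averages concentrate (Theorems 1 and 2). We also show that pooling data does not help to classify individuals before logarithmic time (Theorem 3).

*Related work.* For Susceptible-Infected cascades, high-degree vertices are detected in [5], [6], and a planted dense subgraph of polynomial size is recovered in [7]. Like [1], these works find exceptional structures that produce very fast transmission. Di Lauro et al. [8] use SIS prevalence data to choose among several random graph families. Community detection from cascades is studied empirically in [9]. For sparse Hawkes networks, exact reconstruction takes logarithmic time [10]. We know of no earlier consistent estimator of a degree distribution from a bounded SIS window without a model for the graph.

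Several ideas come from elsewhere. The return times of a random walk to one vertex reveal spectral information [11], and a population of parameters can be learned when its members cannot [12]. Reaching distant sites through commutators is a technique from quantum control [13]. Estimating derivatives by polynomial interpolation is used in Hamiltonian learning [14], and identifying trees by homomorphism counts is classical [15]. Our lower bound adapts Radhakrishnan's entropy method [16], as developed in [17]. Its conclusion parallels results on compound decisions with independent observations [18].

*Notation.* The graph $G=(V,E)$ is simple and undirected, $n=|V|$, and $\mathcal N(v)$ is the neighborhood of $v$. Balls are induced subgraphs. We write $[A,B]=AB-BA$ and $\operatorname{ad}_A(B)=[A,B]$. Operator norms refer to the supremum norm. Constants $c,C>0$ may change from line to line.

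*Organization.* Section II states the results and the algorithm. Sections III–V contain the proofs, and Section VI concludes.

## II. Definitions and main results

### A. The SIS model

We use the graphical construction [19]. Each vertex receives *recovery marks* at rate $\gamma$, and each directed edge receives *arrows* at rate $\beta$, according to independent Poisson processes. A recovery mark makes its vertex susceptible. An arrow from an infected vertex infects its target.

Let $X_v(t)\in\{0,1\}$ indicate that $v$ is infected, and let $\mathcal I(t)$ be the infected set. The *record* of $v$ is $X_v=(X_v(t))_{0\le t\le T}$. A change of state is a *flip*.

**Assumption 1.** The rates satisfy $\beta,\gamma\in[1/b,b]$ for a known constant $b$. The graph and the rates are otherwise unknown, and the initial state $\xi$ is arbitrary. Only records are observed.

### B. Estimating degrees and local structure

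Our first result requires only uniformly integrable degrees. This allows power laws with any exponent above 2, as well as a bounded number of hubs of degree $n^\alpha$ with $\alpha<1$.

**Assumption 2.** For a fixed finite function $\eta$ with $\eta(D)\to0$ as $D\to\infty$,
$$\frac1n\sum_v\deg(v)\mathbf 1\{\deg(v)>D\}\le\eta(D)\qquad\text{for all }D\ge0.$$

**Theorem 1.** *Fix $T>0$. Suppose that Assumptions 1 and 2 hold, and that at least $n/b$ non-isolated vertices are infected at time $0$. There is an estimator whose total variation distance from the degree distribution of $\mathcal I(0)$ tends to zero in probability, uniformly over graphs, rates and initial states.*

If the seeds are chosen uniformly at random, this estimates the degree distribution of $G$.

For bounded degrees, much more can be learned. For $r\ge2$, the *$r$-profile* of $v$ consists of:

- the numbers of closed walks at $v$ of lengths $2,\dots,r$;
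- the rooted isomorphism type of the ball of radius $r$ around $v$ if that ball is a tree, and a symbol $*$ otherwise.

For a function $\varphi$ from profiles to $[0,1]$, write $\varphi(v)$ for its value at the profile of $v$.

**Theorem 2.** *Fix $T>0$, integers $\Delta,r,\ell$, and $\varphi$. Suppose that Assumption 1 holds and that $G$ has maximum degree at most $\Delta$. Let $W$ be any set of $m\ge2$ vertices, of which at least $m/b$ are non-isolated and initially infected. There is an estimator $\widehat\varphi$, using only the records of $W$, such that*
$$\mathbb E\left|\widehat\varphi-\frac1m\sum_{v\in W}\varphi(v)\,\mathbf 1\{\operatorname{dist}(v,\mathcal I(0))\le\ell\}\right|\le\frac{C(\log m)^C}{\sqrt m},$$
*where $C$ depends only on $T,b,\Delta,r,\ell$.*

The contacts of the cohort $W$ need not be observed at all. Some restriction to vertices near the infection is necessary, because a region that the epidemic never reaches produces no flips.

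**Corollary 1.** *Fix $T>0$, and let Assumption 1 hold. Let $G$ have bounded degree and no isolated vertices. Suppose that every vertex is within a fixed distance $\ell$ of $\mathcal I(0)$, or that vertices are seeded independently with a fixed positive probability. Then each of the following can be estimated with expected error $(\log n)^{O(1)}/\sqrt n$:*

1. *the degree distribution and the average clustering coefficient;*
2. *any fixed moment of the empirical distribution of adjacency eigenvalues;*
3. *the fraction of vertices whose $r$-ball is a given rooted tree.*

*Proof.* Each quantity is an average of a function of the profile. In the first case $|\mathcal I(0)|\ge cn$, and we take $W=V$, enlarging $b$ if necessary. In the second, take $W=\mathcal I(0)$ and $\ell=0$, which adds a sampling error $O(n^{-1/2})$. ∎

**Remark (Implications for epidemic control).** If $G$ is locally tree-like, item 3 determines its Benjamini–Schramm limit. Every quantity that is continuous in this limit can then be estimated. One example is the expected prevalence, at a fixed time, of a randomly seeded outbreak after all vertices above a given degree are vaccinated.

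### C. Limits on recovering communities and edges

To ensure that names carry no information, let $\pi:\{1,\dots,n\}\to V$ be a uniformly random bijection. The observer sees $R_i=X_{\pi(i)}$ for every $i$. Let $\sigma:V\to\{\pm1\}$ be any partition, let $\mu_v$ be the law of $X_v$, and let $\|\cdot\|_1$ be the total variation norm of a signed measure.

**Theorem 3.** *Let $G$ have maximum degree at most $\Delta$, let $\beta,\gamma\in[1/b,b]$, and let the initial states be independent, possibly deterministic. There is $c=c(\Delta,b)>0$ such that the following hold for $T\le c\log n$, even if the observer knows $G,\sigma,\beta,\gamma$.*

*(a) Every estimator $\widehat\sigma\in\{\pm1\}^n$ satisfies*
$$\mathbb E\left|\frac1n\sum_i\widehat\sigma_i\,\sigma(\pi(i))\right|\le\Big\|\frac1n\sum_v\sigma(v)\mu_v\Big\|_1+o(1).$$

*(b) If the observer proposes one neighbor for each individual, the expected fraction of correct proposals is $o(1)$.*

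The norm in (a) is exactly the best expected correlation attainable by classifying each individual from its own record. Under i.i.d. seeding it is zero when the communities are two disjoint copies of any graph. It is also $o(1)$ for every balanced partition of a regular graph of girth $\Omega(\log n)$, after decreasing $c$. Indeed, by the proof of Lemma 6, every $\mu_v$ is then close to the law of a record on the regular tree.

### D. The estimation algorithm

After $v$ recovers, its re-infection rate measures its number of infected neighbors. If $v$ happens to recover slightly later, it has slightly longer to infect its susceptible neighbors. The resulting change in the re-infection rate measures how many of them there are. The two numbers add up to the degree.

For deeper structure, let $\mathcal L$ be the generator of the epidemic and let $x_v$ denote multiplication by the state of $v$. The *value* of a word is
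$$(\mathcal L^{k_1}x_v\cdots\mathcal L^{k_q}x_v\mathbf 1)(\xi)=\partial_{t_1}^{k_1}\cdots\partial_{t_q}^{k_q}\,\mathbb E\prod_{i=1}^qX_v(t_1+\dots+t_i)\Big|_{t=0}.\tag{1}$$
Lemma 3 expresses each summand in Theorem 2 as a fixed linear combination of such values.

**Algorithm 1: Estimating a local statistic**

*Input:* the records of $W$ and the polynomial $P$ of Lemma 3.

1. For each word needed, estimate the average of (1) over $W$ by numerically differentiating the empirical moment, as in Section IV-D.
2. Estimate $\beta$ and $\gamma$ from (8).
3. Substitute these estimates into $P$ and return the result.

Theorem 1 uses a variant that damps the contribution of large degrees.

## III. Analysis of re-infection patterns: Proof of Theorem 1

### A. An identity for the degree

Operators act on real functions on $\{0,1\}^V$. For a state $x$, let $\delta_xO$ be the signed measure $f\mapsto(Of)(x)$. A product of operators is thus read from left to right as a sequence of actions on the state.

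Let $e_u$ infect $u$ and let $d_u$ cure $u$. Each gives the zero measure if $u$ is already in the target state. Put $z_u=2x_u-1$. Operators at different vertices commute, and
$$[d_u,e_u]=z_u,\qquad[x_u,d_u]=d_u,\qquad[x_u,e_u]=-e_u.\tag{2}$$
A set as a subscript denotes a sum, as in $e_S=\sum_{u\in S}e_u$. Let $M_u=x_{\mathcal N(u)}$ and $E_S=\sum_{u\in S}e_uM_u$. Then
$$\mathcal L=\sum_u\big[\gamma(d_u-x_u)+\beta(e_u-1+x_u)M_u\big].$$

Fix $v$, and let $\mathcal L'$ be the generator on $G-v$. Set
$$N=x_{\mathcal N(v)},\qquad U=\sum_{u\sim v}(e_u-1+x_u),\qquad K=\beta(U+N)-\gamma.$$
The blocks of $\mathcal L$ with respect to the state of $v$ are
$$\mathcal L_{00}=\mathcal L'-\beta N,\quad\mathcal L_{11}=\mathcal L_{00}+K,\quad\mathcal L_{10}=\gamma,\quad\mathcal L_{01}=\beta N.\tag{3}$$

**Lemma 1.** *We have $[UN,N]=e_{\mathcal N(v)}N$ and*
$$\deg(v)\,N=N^2+[UN,N]-UN.$$

*Proof.* By (2), $[U,N]=e_{\mathcal N(v)}$. Also $e_{\mathcal N(v)}-U=\deg(v)-N$. Multiply both identities on the right by $N$. ∎

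### B. From operators to statistics

Throughout the paper, a *polynomial* in operators is noncommutative. Its coefficients are Laurent polynomials in $\beta,\gamma$ that do not depend on $(G,v)$.

Call a family of operators $O=O_{G,v}$ *approximable* if, for all $c,\kappa>0$, some polynomial $P$ in $\beta N$ and $\beta KN$ satisfies
$$\|O-P\|\le\kappa e^{c\deg(v)}\quad\text{for all }G,v\text{ and all }\beta,\gamma\in[1/b,b].\tag{4}$$
Such operators involve only the coordinates in $\mathcal N(v)$. They form an algebra, as one sees by using $c/2$ for each factor of a product. This algebra contains $N$ and $UN$.

**Lemma 2.** *Let $O$ be approximable. Suppose that $\delta_xO$ is always $a_v(x)\in[0,1]$ times a probability measure. Under Assumptions 1 and 2, there are bounded functions $\Phi$ of one record that make*
$$\limsup_{n\to\infty}\ \sup_{G,\xi,\beta,\gamma}\ \mathbb E\Big(\frac1n\sum_{v\in\mathcal I(0)}\big(\Phi(X_v)-a_v(\xi)\big)\Big)^2$$
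*arbitrarily small. Each $\Phi$ is a finite combination of fixed indicator functions. Its coefficients are continuous in $(\beta,\gamma)$ and involve $\beta$ only through the coefficients of $P$.*

*Proof.* **The statistic.** Take $\delta\le T/4$ and a polynomial $P$ whose words have at most $l$ letters. Split $[0,t_0]$ into $3l$ slots of length $\varepsilon$, where $t_0=3l\varepsilon\le\delta$.

A word with $j$ letters gets weight zero unless $v$ has exactly $2j$ flips in $[0,t_0]$, with its $i$th recovery in slot $3i-2$ or $3i-1$ and its $i$th re-infection in slot $3i$. In that case its weight is the product of one factor for each letter:

- If letter $i$ is $\beta N$, the factor is $(\gamma\varepsilon^2)^{-1}$ for the earlier recovery slot and $0$ for the later one.
- If letter $i$ is $\beta KN$, the factor is $-(\gamma\varepsilon^3)^{-1}$ for the earlier slot and $+(\gamma\varepsilon^3)^{-1}$ for the later one.

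Let $F_v$ be the event that the only flip of $v$ in $[t_0,t_0+3\delta]$ is a recovery in $(t_0+\delta,t_0+2\delta)$. To obtain $\Phi$, combine the weights using the coefficients of $P$ and multiply by $\mathbf 1_{F_v}/p$, where $p=e^{-\gamma\delta}-e^{-2\gamma\delta}$.

We analyze $\mathbb E[\Phi(X_v)\Phi(X_{v'})]$ for distinct, non-adjacent $v,v'\in\mathcal I(0)$. The same argument applies to $\mathbb E\Phi(X_v)$. Write $k=\deg(v)+\deg(v')$.

**Damping.** Let $g(x)$ be $p^{-2}\mathbb P(F_v\cap F_{v'})$, given a state $x$ at time $t_0$ in which $v$ and $v'$ are infected. Then
$$1-3\beta\delta k\le g\le e^{-ck}\tag{5}$$
for some $c=c(\delta,b)>0$. The lower bound comes from the event that no arrow enters $v$ or $v'$.

For the upper bound, a neighbor of $v$ rules out $F_v$ if it receives an arrow from $v$ in the first third of the interval, has no recovery mark, and sends an arrow back in the last third. These events have probability bounded below. They are independent across neighbors and independent of the recovery marks of $v,v'$. Apply this to whichever of $v,v'$ has the larger degree.

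**Expansion.** Prescribe paths $y,y'$ for $v,v'$ on $[0,t_0]$. By (3), their joint density, weighted by $g$, is a time-ordered product starting from $\delta_\xi$ and ending with $g$. It has a factor $\gamma$ at each recovery and $\beta N_v$ or $\beta N_{v'}$ at each infection. Between flips it evolves according to
$$H+y(t)K_v+y'(t)K_{v'},\qquad H=\mathcal L_{G-v-v'}-\beta N_v-\beta N_{v'}.$$
The operator $H$ generates contractions, and $\|K_v\|+\|K_{v'}\|\le C(1+k)$.

Expand in the $K$'s by Duhamel's formula. Moving a recovery of $v$ from $s$ to $s+\varepsilon$ adds exactly those terms that have a factor $K_v$ in $(s,s+\varepsilon)$. The signed weights therefore retain only terms with at least one $K$ for each letter $\beta KN$. Integrating over the times supplies all the powers of $\varepsilon$ in the normalization. Hence
$$|\mathbb E[\Phi(X_v)\Phi(X_{v'})]|\le C_P(1+k)^{4l}e^{C(1+k)t_0}e^{-ck}\le C_{P,\delta}\tag{6}$$
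for all small $\varepsilon$, on every graph.

Call a vertex *good* if it and all its neighbors have degree at most $D$. Suppose that $v,v'$ are good and at distance at least 3. Terms with extra $K$'s contribute $O_{P,D}(\varepsilon)$. So does deleting from $H$ all terms that involve $\mathcal N(v)\cup\mathcal N(v')$, since these have total norm $O(D^2)$. What remains of $H$ is a Markov generator $\widetilde H$ that commutes with the $N$'s and $K$'s. The operators of $v$ also commute with those of $v'$. Thus
$$\mathbb E[\Phi(X_v)\Phi(X_{v'})]=(P_vP_{v'}e^{t_0\widetilde H}g)(\xi)+O_{P,D}(\varepsilon).$$
The function $e^{t_0\widetilde H}g$ also satisfies (5). If $P$ satisfies (4) with the same $c$ and with $\kappa\le1$, the right side equals
$$a_v(\xi)a_{v'}(\xi)+O(\delta k+\kappa)+O_{P,D}(\varepsilon).$$

**Summation.** Expand the square in the statement. At most $2\eta(D)n$ vertices are not good, and (6) controls the non-adjacent pairs containing one of them. Only $O_D(n)$ pairs are equal, adjacent, or good and within distance 2. The average degree is at most $\eta(0)$. The limit superior is therefore at most
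$$C(\delta+\kappa)+C_{P,\delta}\,\eta(D)+O_{P,D}(\varepsilon).$$
Choose $\delta$ and $\kappa$, then $P$, then $D$, and finally $\varepsilon$. ∎

### C. Proof of Theorem 1

Every bounded continuous function on $[0,\infty)$ is a limit of polynomials in the norm $\sup_ye^{-cy}|f(y)|$. This follows from the Hahn–Banach theorem, because a signed measure with an exponential moment is determined by its moments. In particular, $f(\beta N)$ is approximable with coefficients free of $\beta$, and every bounded function of $N$ is approximable.

**The rates.** The first recovery times in $\mathcal I(0)$ are independent $\operatorname{Exp}(\gamma)$ variables. The fraction exceeding $T$ gives a consistent estimate of $\gamma$.

For a suitable $D$, at least $n/(2b)$ initially infected vertices $v$ are good and non-isolated. For each, consider the following event on $[0,T/2]$:

- $v$ and one chosen neighbor have no recovery mark, and $v$ sends that neighbor an arrow;
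- every other neighbor has a recovery mark and no incoming arrow.

These events have probability bounded below, and each depends on boundedly many of the others. So with probability $1-o(1)$, at least $cn$ vertices of $\mathcal I(T/2)$ have exactly one infected neighbor.

The measure placing mass $1/n$ at the value of $\beta N_v$ for each $v\in\mathcal I(T/2)$ then has no mass in $(0,\beta)$ and mass at least $c$ at $\beta$. Apply Lemma 2 on $[T/2,T]$ to $f(\beta N)$, for finitely many narrow tent functions $f$ covering $[1/b,b]$. This locates $\beta$ to any prescribed accuracy.

**The degrees.** The function equal to $1/N$ for $N\ge1$ and to $0$ at $N=0$ is approximable. By Lemma 1, so is $\deg(v)\mathbf 1\{N\ge1\}$. Approximating once more, so is
$$Q_k=\mathbf 1\{\deg(v)=k,\ N\ge1\},\qquad k\ge1.$$
Hence the operator
$$O=Q_k+k^{-1}\mathbf 1\{N=0\}\,e_{\mathcal N(v)}N\,Q_k$$
is approximable. The measure $\delta_xO$ is nonnegative and has mass $\mathbf 1\{\deg(v)=k\}$ for every $x$.

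Lemma 2, with the estimated rates substituted, estimates the fraction of $\mathcal I(0)$ having degree $k$ to any accuracy. The degree distributions are uniformly tight, so finitely many $k$ suffice for any accuracy in total variation, with degree zero obtained by subtraction. Letting the accuracy improve slowly with $n$ completes the proof. ∎

## IV. Reading the neighborhood from one record: Proof of Theorem 2

### A. The main identity

In this section all degrees are at most $\Delta$, and polynomials may depend on $\Delta$.

**Lemma 3.** *There is a polynomial $P$ such that, for every $G$, $v$ and $\xi$,*
$$(P(\mathcal L,x_v)\mathbf 1)(\xi)=\varphi(v)\,\mathbf 1\{\operatorname{dist}(v,\mathcal I(0))\le\ell\}.$$

We say that an operator is *built from* others if it is a polynomial in them. We use two forms of interpolation. If a diagonal operator takes values in a fixed finite set, every function of it is built from it. If $O$ is a sum of eigenvectors of $\operatorname{ad}_B$ with eigenvalues in a fixed finite set, each eigencomponent is built from $O$ and $B$.

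### B. Two supporting lemmas

Given a set $S_1$ of at most $\Delta$ vertices, let the *layer* $S_j$ consist of the vertices at distance $j-1$ from $S_1$. Let $\Pi_j$ be the indicator that $S_1\cup\dots\cup S_j$ is entirely susceptible, with $\Pi_0=I$. For $w\in S_j$, let $c_w$ be its number of neighbors in $S_{j-1}$, with $c_w=1$ when $j=1$. Put $N_j=\sum_{w\in S_j}c_wx_w$.

**Lemma 4.** *Let $H$ be the SIS generator. For each $j\ge1$, the operators $\Pi_j$, $\Pi_{j-1}N_j$, $\Pi_{j-1}d_{S_j}$ and $\Pi_{j-1}E_{S_j}$ are built from $H$ and $N_1$.*

*Proof.* Suppose that $\Pi_{j-1}$ and $\Pi_{j-1}N_j$ have been built. Decompose $\Pi_{j-1}H\Pi_{j-1}$ under commutation with $\Pi_{j-1}N_j$. Curing $w\in S_j$ has eigenvalue $c_w>0$, infecting it has eigenvalue $-c_w$, and all other terms have eigenvalue zero. This gives $\Pi_{j-1}d_{S_j}$ and $\Pi_{j-1}E_{S_j}$. The induction continues because
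$$\Pi_j=\Pi_{j-1}\mathbf 1\{N_j=0\},\qquad\Pi_jE_{S_j}d_{S_j}=\Pi_jN_{j+1}.\qquad∎$$

The next lemma transfers control from a set $S$ to its outer vertex boundary $\partial S$. Let $\deg_S(u)=|\mathcal N(u)\cap S|$. For $w\in\partial S$, put $\zeta_w=z_{\mathcal N(w)\cap S}$.

**Lemma 5.** *Let $H$ be an SIS generator plus an arbitrary linear combination of the $x_u$, $u\in S$. For every function $f$ with $f(0)=0$, the following are built from $H,e_S,d_S$:*
$$Y=\sum_{w\in\partial S}\zeta_wx_w+\frac12\sum_{u\in S}\deg_S(u)z_u,$$
$$A(f)=\sum_{w\in\partial S}f(\zeta_w)e_w,\qquad B(f)=\sum_{w\in\partial S}\big[\gamma f(\zeta_w)d_w+\beta f(-\zeta_w)e_wM_w\big].$$

*Proof.* By (2), commutation with $e_S,d_S$ and $z_S=[d_S,e_S]$ defines an action of $\mathfrak{sl}_2$ on operators. Substitute $x_u=(1+z_u)/2$ for $u\in S$. Sort the terms of $H$ by their number of factors from $\{e_u,d_u,z_u:u\in S\}$.

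- Terms with no such factor are invariant.
- Terms with one factor lie in copies of the three-dimensional adjoint representation.
- Terms with two factors come from edges inside $S$. The contribution of each edge is symmetric in its endpoints, so it lies in a copy of $\operatorname{Sym}^2(\mathfrak{sl}_2)$. The irreducible components of this representation have dimensions 1 and 5.

A polynomial in the Casimir element therefore isolates the terms with one factor. Their sum is
$$\sum_{u\in S}\Big[\gamma d_u+\beta e_u\Big(x_{\mathcal N(u)\setminus S}+\frac{\deg_S(u)}2\Big)+\frac\beta2z_u\big(e_{\mathcal N(u)\setminus S}+h_u\big)\Big],\tag{7}$$
where each $h_u$ is diagonal and involves no coordinate of $S$.

By Burnside's theorem, polynomials in the adjoint action realize every linear map of $\mathfrak{sl}_2$. Apply to (7) the map sending $e$ to $z$ and killing $d,z$. This gives $\beta Y$. The map fixing $z$ and killing $d,e$ gives $\beta/2$ times
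$$Y'=\sum_{w\in\partial S}\zeta_we_w+(\text{a diagonal operator}).$$

Let $H^0=H-\gamma d_S-\beta E_S$ be the zero eigencomponent of $H$ under $\operatorname{ad}_{z_S}$. It flips no vertex of $S$. For $k\ge1$, (2) gives
$$(-\operatorname{ad}_Y)^k(Y')=A(\zeta^{k+1}),\qquad\operatorname{ad}_Y^k(H^0)=B(\zeta^k).$$
On $\{-\Delta,\dots,\Delta\}$, the function $f$ agrees with a polynomial divisible by $\zeta^2$. The claim follows by linearity. ∎

### C. Proof of Lemma 3

Let $\iota(k)=1/k$ for $k\ge1$, and $\iota(0)=0$.

**Step 1: Bringing the infection to $v$.** Apply Lemma 4 to $\mathcal L$ with $S_1=\{v\}$, and form
$$\Gamma_j=I-\Pi_j+\Pi_j\,\iota(N_{j+1})E_{S_j}.$$
Suppose that the nearest infected vertex lies in $S_i$. If $i\le j$, then $\Gamma_j$ does nothing. If $i=j+1$, it infects a random vertex of $S_j$, with total weight one. If $i>j+1$, or there is no such vertex, it gives zero.

Thus $\delta_\xi\Gamma_\ell\cdots\Gamma_1x_v$ is a probability measure on states with $v$ infected when $\operatorname{dist}(v,\mathcal I(0))\le\ell$, and is zero otherwise. It remains to treat states with $v$ infected.

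**Step 2: Controlling the layers.** We now work in the block $x_v=1$. By (3), we can build $\mathcal L_{11}$, $N$ and $\mathcal L_{00}N$ there, and hence $KN$ and $UN$. From now on the layers are those of $G-v$ with $S_1=\mathcal N(v)$. So $S_j$ is the sphere of radius $j$ around $v$.

Lemma 1 gives $e_{S_1}=[UN,N]\,\iota(N)$. Decomposing $\mathcal L_{11}$ under $\operatorname{ad}_N$ gives $d_{S_1}$. We then obtain $z_{S_1}$, the operator $U=e_{S_1}-N+z_{S_1}$, and $\mathcal L'=\mathcal L_{11}-\beta U+\gamma$. Lemma 4 now applies to $\mathcal L'$.

We can also build $\Pi_{j-1}e_{S_j}$ for every $j$. Suppose this is done for some $j$, and restrict to the states selected by $\Pi_{j-1}$. There $\Pi_{j-1}\mathcal L'\Pi_{j-1}$ is the SIS generator of the remaining graph, minus $\beta N_j$ if $j\ge2$. Lemma 5 applies with $S=S_j$ and $\partial S=S_{j+1}$. Denote its operators, including the factor $\Pi_{j-1}$, by $Y_j,A_j,B_j$. When $S_j$ is susceptible we have $\zeta_w=-c_w\ne0$. Hence
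$$\Pi_jA_j(\mathbf 1\{\zeta\ne0\})=\Pi_je_{S_{j+1}},$$
which completes the induction. In Steps 3 and 4 we omit the factor $\Pi_{j-1}$ from $e_{S_j},d_{S_j},E_{S_j}$.

**Step 3: Clearing the ball.** The operator $d_{S_j}$ is nilpotent of bounded order, so its exponential is a polynomial. The product
$$\exp(d_{S_1})\Pi_1\cdots\exp(d_{S_{r+1}})\Pi_{r+1}$$
cures the first $r+1$ layers, with weight one. Write $\Pi=\Pi_{r+1}$. Call a number $a(G,v)$ *readable* if $a(G,v)\Pi$ can be built. It suffices to show that $\varphi(v)$ is readable.

Readable numbers form an algebra. So any function of finitely many readable numbers with fixed finite ranges is readable. Let $m_j$ count the edges inside $S_j$, and let $m'_j$ count those between $S_j$ and $S_{j+1}$. For $j\le r$, these numbers and $|S_j|$ are readable, since
$$\Pi e_{S_j}d_{S_j}=|S_j|\Pi,\qquad\Pi Y_j=-m_j\Pi,\qquad\Pi A_j(\zeta)d_{S_{j+1}}=-m'_j\Pi.$$
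A connected graph is a tree exactly when it has one fewer edge than vertices. So the indicator that the $r$-ball is a tree is readable.

**Step 4: Closed walks.** The number of closed walks of a given length is a polynomial in the numbers of excursions from $v$. It therefore suffices to count walks in $G-v$ that follow a prescribed sequence of layers of index at most $r$, starting and ending in $S_1$.

Starting from a cleared state, $e_{S_1}$ creates one infected vertex, which we call a token. We move it as follows.

*From $S_j$ to $S_{j+1}$.* Use
$$\tfrac12[A_j(\zeta),d_{S_j}]=\Pi_{j-1}\sum_{u\in S_j,\ w\in S_{j+1},\ u\sim w}d_ue_w.$$

*From $S_{j+1}$ to $S_j$.* Use $(2\gamma)^{-1}[e_{S_j},B_j(\zeta)]$. This is the same sum with $e_ud_w$ in place of $d_ue_w$, plus error terms. Each error term raises the number of infected vertices in $S_j\cup S_{j+1}$ by two.

*Within $S_j$.* Applied to a token at $u$, the operator $E_{S_j}d_{S_j}$ gives the sum of all moves within $S_j$, plus $\deg_{S_j}(u)$ times the unchanged state. The operator $Y_j$ multiplies that state by $\deg_{S_j}(u)-m_j$. So the move is $E_{S_j}d_{S_j}-Y_j-m_jI$. The coefficient $m_j$ is permitted because it is readable and the whole product can be expanded in powers of it.

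Finish with $d_{S_1}\Pi$. No move lowers the number of infected vertices in the first $r+1$ layers, so the final $\Pi$ annihilates every contribution containing an error term. The remaining contributions return to the original cleared state, once for each walk. The walk count is therefore readable.

**Step 5: Tree neighborhoods.** We may multiply on the left by $\Pi$ times the tree indicator. So it suffices to give polynomials that work when the $r$-ball is a tree. Let $w^-$ denote the parent of $w$.

We claim that $e_{S_j}$ and $d_{S_j}$ can now be built *without* the factor $\Pi_{j-1}$, for all $j\le r$. Assume this holds up to some $j<r$. Apply Lemma 5 to $\mathcal L'$ with $S=S_1\cup\dots\cup S_j$. Here $\zeta_w=z_{w^-}$ takes the values $\pm1$, so
$$A(\zeta^2)=e_{S_{j+1}},\qquad B(\zeta^2)=\gamma d_{S_{j+1}}+\beta E_{S_{j+1}}.$$
No edge lies inside $S_{j+1}$, so $[B(\zeta^2),e_{S_{j+1}}]=\gamma z_{S_{j+1}}$. Decomposing $B(\zeta^2)$ under commutation with this operator gives $d_{S_{j+1}}$ and proves the claim. We also obtain
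$$\Theta_{j+1}:=A(\mathbf 1\{\zeta=1\})=\sum_{w\in S_{j+1}}x_{w^-}e_w,\qquad\Theta_1:=e_{S_1}.$$

Let $F$ be a rooted tree of depth at most $r$. Traverse it depth first, applying $\Theta_j$ on entering a node of depth $j\ge1$ and $d_{S_j}$ after finishing its subtree. Starting from a cleared state, each layer holds at most one token. Each application of $\Theta_j$ sums over the children of the preceding token, or of $v$ when $j=1$. The product therefore reads $\hom(F)$, the number of maps from $F$ to the ball that send the root to $v$ and children to children.

These counts span all functions on the finite set of rooted trees of depth at most $r$ with at most $\Delta$ children per node. Indeed, they include the constant 1 and are closed under products, by gluing roots. They also separate trees. By induction on depth, those $F$ whose root has one child determine how many children of the root carry each type of subtree.

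The indicator of each tree type is thus readable. Together with Step 4, this shows that $\varphi(v)$ is readable. ∎

### D. Estimation error

**Lemma 6.** *Let the initial states be independent. Let $f_v\in[-1,1]$ depend on the records within distance 2 of $v$, and possibly on independent auxiliary variables attached to those vertices. Then, for every $W\subseteq V$,*
$$\operatorname{Var}\sum_{v\in W}f_v\le Ce^{CT}|W|,\qquad C=C(\Delta,b).$$

*Proof.* Recompute $f_v$ using only the graphical construction inside the ball of radius $j+2$. Its value changes only if a time-ordered chain of $j$ arrows ends within distance 2 of $v$. This has probability at most $C(\beta\Delta T)^j/j!$.

If $\operatorname{dist}(v,v')\in\{2j+5,2j+6\}$, the recomputed variables are independent. So $|\operatorname{Cov}(f_v,f_{v'})|$ obeys the same bound, up to a constant. There are at most $C\Delta^{2j}$ such $v'$. Summing over $j$, and adding the boundedly many closer vertices, proves the lemma. ∎

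*Proof of Theorem 2.* Fix a word as in (1). Let $\bar F(t)$ be the average over $W$ of the moment on the right side, before differentiation. Let $\widehat F(t)$ be its empirical version.

The generator sends a monomial of degree $s$ to a combination of monomials with total absolute coefficient at most $s\Lambda$, where $\Lambda=b(1+2\Delta)$. Each application introduces at most one new vertex. A word containing $j$ copies of $\mathcal L$ therefore has absolute value at most $\Lambda^jj!$. It follows that the degree-$j$ part of the Taylor series of $\bar F$ is bounded by $(\Lambda\sum_it_i)^j$.

Choose $h>0$ with $qh\le\min\{T,1/(2\Lambda)\}$, and put $p=\lceil\log_2m\rceil+\sum_ik_i$. On $[0,h]^q$, the function $\bar F$ is within $1/m$ of its Taylor polynomial of degree $p$.

Markov's inequality for polynomials of degree at most $p$ gives
$$|f^{(k)}(0)|\le(2p^2/h)^k\sup_{[0,h]}|f|.$$
By duality, $f\mapsto f^{(k)}(0)$ is represented on these polynomials by a signed measure $\omega_k$ on $[0,h]$ of total variation at most $(2p^2/h)^k$.

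Estimate the average value of the word by $\int\widehat F\,d\omega_{k_1}\cdots d\omega_{k_q}$. The product measure has total variation at most $C(\log m)^C$. The bias is thus at most $C(\log m)^C/m$. By Lemma 6, the standard deviation is at most $C(\log m)^C/\sqrt m$.

To estimate the rates, put $J=x_v\mathcal L(1-x_v)\mathcal Lx_v=\beta\gamma Nx_v$ and $H=x_v\mathcal Lx_v$. Then
$$(H\mathbf 1)(\xi)=-\gamma\xi_v,\qquad\operatorname{ad}_J^4(H)=(\beta\gamma)^2\operatorname{ad}_J^2(H).\tag{8}$$
Moreover, $\operatorname{ad}_J^2(H)=(\beta\gamma)^2x_v(\gamma d_{\mathcal N(v)}+\beta E_{\mathcal N(v)})$. Its value is at least $b^{-5}\xi_v\deg(v)$, whose average over $W$ is bounded below.

Hence (8) expresses $\gamma$ and $(\beta\gamma)^2$ as ratios of estimable averages, with denominators bounded away from zero. Clip the resulting estimates to their possible ranges. The coefficients of the polynomial in Lemma 3 are Lipschitz on $[1/b,b]^2$, so substitution gives the stated error. ∎

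## V. Analysis of shuffled records: Proof of Theorem 3

### A. An entropy inequality

Let $(X_u)_{u\in Z}$ be independent variables with densities $\nu_u$. Let $\pi$ be an independent uniform bijection from a set of labels onto $Z$, and put $R_i=X_{\pi(i)}$. The posterior of $\pi(i)$ given $R_i$ alone is
$$p_i(u)=\frac{\nu_u(R_i)}{\sum_{w\in Z}\nu_w(R_i)}.$$
Let $\psi(q)=q\log(1/q)/(1-q)$. This function takes values in $[0,1]$ and tends to zero as $q\to0$.

**Lemma 7.** *Let $s$ be any random bit, and let the $Q_i$ be probability distributions on $Z$ determined by $(R,s)$. Then*
$$\sum_i\mathbb E\log\frac{Q_i(\pi(i))}{p_i(\pi(i))}\le\sum_i\mathbb E\,\psi\big(Q_i(\pi(i))\big)+\log2.$$

*Proof.* Write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $m=|Z|$. Conditional independence gives $\mathsf I(\pi;R)\le\sum_i\mathsf I(\pi(i);R_i)$. Since $\log m!\ge m\log m-m$,
$$\mathsf H(\pi\mid R,s)\ge-\sum_i\mathbb E\log p_i(\pi(i))-m-\log2.$$

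For an upper bound, give the labels independent uniform priorities in $[0,1]$ and reveal their values in decreasing order of priority. Predict $\pi(i)$ by $Q_i$ conditioned on the unused values. Write $q=Q_i(\pi(i))$. Given $\pi,R,s$ and priority $t$ for label $i$, the expected $Q_i$-mass of the unused values is $q+t(1-q)$. Also
$$\int_0^1\log(q+t(1-q))\,dt=\psi(q)-1.$$
The chain rule, the cross-entropy bound and Jensen's inequality give
$$\mathsf H(\pi\mid R,s)\le\sum_i\mathbb E\big[-\log Q_i(\pi(i))+\psi(Q_i(\pi(i)))\big]-m.$$
Comparing the two bounds proves the lemma. ∎

### B. Conditional densities of records

Describe a record by its initial state and its ordered flip times. Use counting measure for the state and Lebesgue measure for the times. This reference measure has total mass $2e^T$.

The joint density of all records is a product of one factor for each vertex, and that factor involves only its closed neighborhood. Let $\nu_u$ be the conditional density of $X_u$ given all other records. It depends only on records within distance 2 of $u$, and $\mathbb E\nu_u$ is the density of $\mu_u$.

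**Lemma 8.** *If $T\le c\log n$ and $c$ is small enough, then $\mathbb P(\nu_u(X_u)>n^{1/4})=o(1)$, uniformly in $u$.*

*Proof.* Consider all recovery marks at, and arrows into, the closed neighborhood of $u$. They form a Poisson process of rate $\lambda\le C$. For the $i$th flip of $u$, let $g_i$ be the time until the next point of this process, or until $T$ if that is sooner.

Delay each flip by less than its $g_i$. This preserves the order of flips in the closed neighborhood, and hence the rate at which every flip occurs. The integrated total rate changes by at most $CT$. Integrating over these delays gives
$$1\ge\nu_u(X_u)\,e^{-CT}\prod_ig_i.$$

Choose a constant $a$ such that $\int_0^\infty\lambda e^{-(\lambda+a)t}\min(1,t)^{-1/2}\,dt\le1/2$. Summing over the number of Poisson points shows that
$$\mathbb E\prod_g\min(1,g)^{-1/2}\le2e^{aT},$$
where $g$ ranges over the interarrival times completed before $T$. With probability $1-o(1)$, this product is at most $e^{aT}n^{1/20}$ and no point lies within $n^{-1/20}$ of $T$. Then $\nu_u(X_u)\le e^{CT}n^{3/20}\le n^{1/4}$. ∎

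### C. Proof of Theorem 3

**A separated sample.** Mark vertices independently with probability $1/2$. Keep those that are the only marked vertex in their ball of radius 2. Thin them independently so that every vertex survives with probability exactly $\theta=2^{-\Delta^2-1}$. Call the resulting set $Z$. It is independent of the epidemic and of $\pi$, and its vertices are at pairwise distance at least 3.

Reveal $Z$, together with the labels and records of all vertices outside $Z$. No closed neighborhood contains two vertices of $Z$. So, conditionally on this information, the records in $Z$ are independent with densities $\nu_u$, and their labels are uniformly shuffled. We apply Lemma 7 under this conditioning and then take expectations. Sums over $i$ below range over the labels of $Z$.

The expected number of $u\in Z$ with $\sum_{w\in Z}\nu_w(X_u)<n^{7/12}$ is at most $2e^Tn^{7/12}=o(n)$. Together with Lemma 8, this gives
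$$\mathbb E\,\#\{i:p_i(\pi(i))>n^{-1/3}\}=o(n).\tag{9}$$

**Part (a).** Write $\sigma_i=\sigma(\pi(i))$. Let $s\in\{\pm1\}$ be the sign of the correlation between $\widehat\sigma$ and the truth over all $n$ labels. Take
$$Q_i(u)=p_i(u)\,\frac{\mathbb P(\sigma_i=\sigma(u)\mid R,s)}{\mathbb P(\sigma_i=\sigma(u)\mid R_i)}.$$
At $u=\pi(i)$, the denominator is below $n^{-1/6}$ with probability at most $2n^{-1/6}$. By (9), the right side of Lemma 7 therefore has expectation $o(n)$. The left side is $\sum_i\mathsf I(\sigma_i;R,s\mid R_i)$. Pinsker's inequality and Cauchy–Schwarz yield
$$\mathbb E\sum_is\widehat\sigma_i\sigma_i\le\mathbb E\sum_i\big|\mathbb E[\sigma_i\mid R_i]\big|+o(n)=\mathbb E\Big\|\sum_{u\in Z}\sigma(u)\nu_u\Big\|_1+o(n).\tag{10}$$
Since $Z$ is independent of the data and of $\pi$, the left side is $\theta n$ times the quantity to be bounded.

Replace each $\nu_u$ by $\nu_u\mathbf 1\{\nu_u\le n^{1/4}\}$. By Lemma 8, this changes the last sum in (10), and its mean, by $o(n)$ in expected norm. By Lemma 6, the truncated sum evaluated at any fixed record has standard deviation at most $Ce^{CT}n^{3/4}$. Integrating against the reference measure gives
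$$\mathbb E\Big\|\sum_{u\in Z}\sigma(u)\nu_u-\theta\sum_v\sigma(v)\mu_v\Big\|_1\le Ce^{CT}n^{3/4}+o(n)=o(n).$$
Substituting this into (10) and dividing by $\theta n$ proves (a).

**Part (b).** Suppose the neighbor proposed for a label $i$ of $Z$ is correct. That neighbor lies outside $Z$, so its identity has been revealed, and $\pi(i)$ is its only neighbor in $Z$. Each proposal thus defines a guess $\widehat u_i\in Z$ that equals $\pi(i)$ whenever the proposal is correct.

Take $Q_i=(p_i+\delta_{\widehat u_i})/2$. Then
$$\log\frac{Q_i(\pi(i))}{p_i(\pi(i))}\ge-\log2+\mathbf 1\{\widehat u_i=\pi(i)\}\log\frac1{p_i(\pi(i))}.$$
By Lemma 7, the bound $\psi\le1$ and (9), the expected number of correct guesses is $O(n/\log n)+o(n)$. Dividing by $\theta n$ proves (b). ∎

## VI. Conclusion

An arbitrarily short window of a widespread SIS epidemic determines degree distributions, spectral moments and, for locally tree-like networks, the full local structure. The same data identify almost no contacts and cannot separate locally similar communities before time of order $\log n$.

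Two limitations remain. The constants in Theorem 2 grow rapidly with $\Delta$ and $r$, and we have not evaluated the estimators numerically. Also, for graphs with many short cycles we recover closed-walk counts but not the frequency of every subgraph. It is open whether the law of a single record determines the local limit of every bounded-degree graph.
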